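# How large must the penalty be? Sharp thresholds for Riemannian penalty methods on non-negative PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of the Riemannian augmented Lagrangian method (RALM) and of the Riemannian exact penalty method calls for a penalty parameter that is large enough. We determine how large, as the dimension $d$ grows, on the random non-negative PCA instances used by Liu and Boumal to test these methods. The penalty at which the solution becomes a local minimizer of the augmented Lagrangian tends to an explicit constant, which diverges like the inverse signal-to-noise ratio. Without signal, it grows like $d^{2/3}$. With signal, the $\ell_1$ penalty becomes globally exact at $\sqrt{2\log d/d}$, with Gumbel fluctuations, and it has a single local minimizer well before that. We also prove that RALM with a dimension-free penalty converges linearly to the global optimum from every starting point. Without signal, the $\ell_1$ penalty creates exponentially many local minimizers on average, while the quadratic penalty has exactly two on average.

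## 1 Introduction

This paper is about the problem

$$\min_{v\in\mathbf S^{d-1}}\ f(v)=-\tfrac12v^TZv\quad\text{subject to}\quad v\ge0,\qquad\text{where } Z=\beta v_0v_0^T+W. \tag{1}$$

The matrix $W$ is symmetric, with independent centered Gaussian entries of variance $1/d$ above the diagonal and $2/d$ on it. The spike is $v_0=\mathbf 1_K/\sqrt{|K|}$, where $|K|=\lfloor\delta d\rfloor$. The signal strength $\beta=\sqrt{SNR}\ge0$ and the density $\delta\in(0,1)$ are fixed.

Liu and Boumal [15] solve such problems by keeping the sphere as a manifold and moving the other constraints into the cost. They test their methods on exactly this model and see the largest gains in high dimension. (Their cost is $2f$, which doubles all penalties and multipliers.)

Their analysis does not track the dimension. It describes the limit points that happen to be feasible, and it gives local exactness above a threshold which, as they point out, is usually unknown. Since (1) is NP-hard for general $Z$, worst-case theory can promise little more. For the random instances we can ask: *what penalty does each method need as $d\to\infty$, and does it then find the global optimum?*

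### 1.1 Contributions

Our first contribution is to locate the thresholds.

| | $\beta>0$ | $\beta=0$ |
|---|---|---|
| Local threshold of the augmented Lagrangian | tends to an explicit $\rho_c(\beta,\delta)$ | of order $d^{2/3}$ |
| Exactness threshold of the $\ell_1$ penalty | $\sqrt{2\log d/d}$, global | $\sqrt{2\log d/d}$, local |
| Local minimizers of the $\ell_1$ penalty with weight $a/\sqrt d$ | one, for all large $a$ | exponentially many on average, for each $a>0$ |

Our second contribution is a pair of global guarantees for every $\beta>0$. RALM reaches the global optimum at a dimension-free linear rate, whichever local minimizers its descent subsolver returns. The linear-quadratic smoothing of the $\ell_1$ penalty has a single local minimizer, even for a smoothing parameter independent of $d$. We also show that the log-sum-exp smoothing loses the data unless its parameter is $O(d^{-1/2})$.

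Sections 3 and 4 treat the two methods. The proofs are in the appendix.

### 1.2 Related literature

Montanari and Richard [16] compute the limiting value of (1) and the overlap of its solution with $v_0$. They also solve it to any fixed accuracy by approximate message passing. The constants $\bar\mu$ and $\bar m$ below are theirs, and the Gaussian description in Lemma A.1 matches their state evolution. Bandeira, Kunisky and Wein [4] show that the semidefinite relaxation is not tight when $\beta=0$.

The local theory of multiplier methods is classical [5]. Later analyses of RALM [20, 21] give stationarity of limit points or local rates. Exact penalties for sign constraints on Stiefel manifolds come from error bounds [8, 12]. For (1), that argument gives exactness for $\rho\ge2\|Z\|$, which exceeds the true threshold by a factor of order $\sqrt{d/\log d}$.

Our tools come from the study of random landscapes [2, 7, 9, 17]. Controlling approximate critical points by a first moment is an idea of Huang and Sellke [11], who treat smooth spin glasses. The sign-flipping argument goes back to Wendel [19]. Along the way we use that (1) has one local minimizer when $\beta>0$. We prove this for completeness, but our subject is the penalized problems.

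## 2 Preliminaries and notations

We write $x=x_+-x_-$ for the positive and negative parts of a vector. The space $\mathbb R^S$ consists of the vectors supported on $S$, and $D_S$ is the projector onto it. Norms are Euclidean or spectral unless indicated. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cd}$ for some $c>0$ and all large $d$. Constants may depend on $\beta$ and $\delta$, but never on $d$.

### 2.1 Optimality conditions

Stationarity, for (1) and for each penalized function below, takes the form

$$Zv+\lambda=\mu v,\qquad \lambda\ge0. \tag{2}$$

A *KKT point* of (1) also has $v\ge0$ and $\lambda^Tv=0$. Its *index* is the number of eigenvalues of $Z_{SS}$ above $\mu$, where $S$ is the support of $v$.

Almost surely, every $Z_{SS}$ has simple spectrum, and for each of its eigenvectors $y$ no entry of $y$ or $Z_{S^cS}y$ vanishes. The KKT points are then nondegenerate, and the local minimizers are those of index zero. The global minimizer $v^*$ is almost surely unique. We denote its multipliers by $\lambda^*,\mu^*$ and its support by $S^*$.

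Suppose $v$ locally minimizes $f$ plus a separable penalty that is affine near $v$ in the coordinates of a set $S$. Varying only those coordinates gives

$$w^TZw\le\mu\|w\|^2\qquad\text{for all } w\in\mathbb R^S\cap v^\perp. \tag{3}$$

### 2.2 Limiting constants

Let $G$ be a standard Gaussian, with density $\phi$ and distribution function $\Phi$. Put $M(\theta)=\mathbb E(\theta+G)_+=\theta\Phi(\theta)+\phi(\theta)$. Then $\mathbb E(\theta+G)_+^2=\Phi(\theta)+\theta M(\theta)$. Define

$$p(\theta)=\delta\Phi(\theta)+\tfrac{1-\delta}2,\qquad T(\theta)^2=p(\theta)+\delta\theta M(\theta).$$

Both $T$ and $\theta/M(\theta)$ are increasing. Hence, for $\beta>0$, the equation $\theta T(\theta)=\beta M(\theta)$ has a unique real solution $\bar\theta$, which is positive. Set

$$\bar p=p(\bar\theta),\quad \bar T=T(\bar\theta),\quad \bar\kappa=\Phi(\bar\theta),\quad \bar m=\sqrt\delta\,M(\bar\theta)/\bar T,\quad \bar\mu=\bar T+\bar p/\bar T .$$

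The definitions give $\bar T^2-\bar p=\beta\bar m^2\bar T>0$ and $\beta\bar\kappa<\bar T$. Cauchy–Schwarz gives $\bar m^2<\bar\kappa$.

For $\rho\ge0$, let $z_\rho$ be the positive root of $\frac{\bar\kappa-\bar m^2}{z}+\frac{1-\bar\kappa}{z+\rho}=\frac1\beta$, and put

$$\Lambda(\rho)=\min_{z\ge z_\rho}\Big\{z+\frac{\bar p}{z}+\frac{1-\bar p}{z+\rho}\Big\},\qquad \rho_c=\inf\{\rho\ge0:\Lambda(\rho)<\bar\mu\}. \tag{4}$$

The function $\Lambda$ is strictly decreasing. Taking $z$ strictly between $\max\{\sqrt{\bar p},\beta\bar\kappa\}$ and $\bar T$, and $\rho$ large, shows that $\rho_c<\infty$.

## 3 Riemannian augmented Lagrangian method

For problem (1), RALM [15, Algorithm 1] uses

$$\mathcal L_\rho(v,\lambda)=f(v)+\tfrac1{2\rho}\|(\lambda-\rho v)_+\|^2 .$$

A subsolver computes $v^{k+1}$ by minimizing $\mathcal L_{\rho_k}(\cdot,\lambda^k)$ on the sphere, starting from $v^k$. Then $\lambda^{k+1}$ is $(\lambda^k-\rho_kv^{k+1})_+$, clipped to a fixed box.

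Let $v$ be a nondegenerate local minimizer of (1), with multipliers $\lambda,\mu$ and support $S$. The Riemannian Hessian of $\mathcal L_\rho(\cdot,\lambda)$ at $v$ is $\mu I-Z+\rho D_{S^c}$, restricted to $v^\perp$. Let $\rho_{\rm AL}(v)$ be the least $\rho\ge0$ for which this Hessian is positive semidefinite.

This number governs the method near $v$ [5, Ch. 2]. Let $\Gamma$ be the Schur complement of $(\mu I-Z)|_{v^\perp}$ onto $\mathbb R^{S^c}$, so that $\rho_{\rm AL}=\max\{0,-\lambda_{\min}(\Gamma)\}$. For $\rho<\rho_{\rm AL}$, the point $v$ is a saddle of the subproblem. For $\rho>\rho_{\rm AL}$, the multiplier update has Jacobian $\Gamma(\Gamma+\rho I)^{-1}$, which is a contraction exactly when $\rho>2\rho_{\rm AL}$.

**Proposition 3.1.** *Let $\beta>0$ and $\eta>0$. Then w.o.p. $|\rho_{\rm AL}(v^*)-\rho_c|\le\eta$. Moreover, $\rho_c=0$ for all large $\beta$, and*

$$\rho_c\sim\frac{\sqrt2\,\pi^2}{\delta^2\beta^2}\qquad\text{as }\beta\to0 .$$

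*Proof.* See Appendix B. ∎

A larger penalty, still independent of $d$, makes the convergence global.

**Proposition 3.2.** *Let $\beta>0$. There are constants $C$ and $\bar\rho\ge2C$ such that w.o.p. the following holds. Run RALM from any $v^0$ on the sphere, with $\lambda^0=0$, any penalties $\rho_k\ge\bar\rho$, and a clipping box containing $[0,C]^d$. Let $v^{k+1}$ be any local minimizer of $\mathcal L_{\rho_k}(\cdot,\lambda^k)$ whose value does not exceed that of $v^k$. Then*

$$\|v^{k+1}-v^*\|+\|\lambda^{k+1}-\lambda^*\|\le\frac C{\rho_k}\|\lambda^k-\lambda^*\|\qquad\text{for all }k\ge0 .$$

*In addition, $v^*$ is the unique global minimizer of $\mathcal L_\rho(\cdot,\lambda^*)$ for every $\rho\ge\bar\rho$.*

*Proof.* See Appendix C. ∎

This covers both a constant penalty and the adaptive rule of [15]. Without signal, no dimension-free penalty suffices, even locally.

**Proposition 3.3.** *Let $\beta=0$. With probability tending to one, every local minimizer $v$ of (1) satisfies*

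$$\rho_{\rm AL}(v)=\frac{1+o(1)}{2\Delta},\qquad \|\lambda\|_\infty=(1+o(1))\sqrt{\frac{2\log d}d},$$

*where $\Delta$ is the gap between the two largest eigenvalues of $W_{SS}$ and $S$ is the support of $v$. For each $\eta>0$ there is $C$ such that, for large $d$ and with probability at least $1-\eta$, every local minimizer has $d^{2/3}/C\le\rho_{\rm AL}(v)\le Cd^{2/3}$.*

*Proof.* See Appendix D. ∎

## 4 Exact penalty method

The $\ell_1$ penalty and its linear-quadratic smoothing are the cases $u=0$ and $u>0$ of

$$Q_{\rho,u}(v)=f(v)+\rho\sum_i\mathcal P(-v_i,u).$$

Here $\mathcal P(x,u)$ equals $0$ for $x\le0$, equals $x^2/(2u)$ for $0<x\le u$, and equals $x-u/2$ for $x>u$.

By [15, Prop. 4.1], $v^*$ is a local minimizer of $Q_{\rho,0}$ once $\rho>\|\lambda^*\|_\infty$. The method needs more than this: $v^*$ should be the global minimizer, and the subsolver should have no other local minimizer to stop at.

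**Proposition 4.1.** *Let $\beta>0$ and $\eta>0$. There is $C$ such that w.o.p., simultaneously for all $u\in[0,\frac12]$ and $\rho\ge C\max\{u,d^{-1/2}\}$, the function $Q_{\rho,u}$ has exactly one local minimizer on the sphere. It lies within distance $\eta$ of $v^*$. For $u=0$, it equals $v^*$ if $\rho\ge\|\lambda^*\|_\infty$ and is infeasible otherwise.*

*Proof.* See Appendix E. ∎

Let $\rho_{\rm ex}$ be the least $\rho$ for which $v^*$ globally minimizes $Q_{\rho,0}$.

**Proposition 4.2.** *Let $\beta>0$. If $(1-\delta)\,d\,\Phi(-t_d)\to\alpha\in(0,\infty)$, then*

$$\mathbb P\big(\sqrt d\,\rho_{\rm ex}\le t_d\big)\to e^{-\alpha}.$$

*In particular, $\rho_{\rm ex}/\sqrt{2\log d/d}\to1$ in probability.*

*Proof.* See Appendix F. ∎

### 4.1 The choice of smoothing

Proposition 4.1 allows $u$ to be a small constant. The other smoothing of [15] is $Q^{\rm lse}(v)=f(v)+\rho u\sum_i\log(1+e^{-v_i/u})$, and it does not allow this.

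**Proposition 4.3.** *For any $Z$, every global minimizer $v$ of $Q^{\rm lse}$ on the sphere satisfies*

$$\|v-\mathbf 1/\sqrt d\|^2\le\frac{4\|Z\|}{\rho\sqrt d}+\frac1{2u\sqrt d}.$$

*Proof.* We have $u\log(1+e^{-x/u})=u\log2-x/2+u\log\cosh(x/2u)$ and $0\le\log\cosh t\le t^2/2$. Comparing $v$ with $\mathbf 1/\sqrt d$ gives $\frac{\rho\sqrt d}{4}\|v-\mathbf 1/\sqrt d\|^2\le\|Z\|+\frac\rho{8u}$. ∎

Thus, if $\rho\ge\rho_{\rm ex}$ and $u\sqrt d\to\infty$, the minimizer approaches the constant vector. By contrast, a fraction close to $1-\bar p>0$ of the entries of $v^*$ vanish (Lemma A.1).

### 4.2 Local minimizers created by the penalty

Proposition 4.1 is not a formal consequence of (1) having few local minimizers, as the case without signal shows.

**Proposition 4.4.** *Let $\beta=0$. The expected number of local minimizers is $2-2^{1-d}$ for (1), and it is $2$ for $\mathcal L_\rho(\cdot,0)$ with any $\rho>0$. On the other hand, fix $a>0$ and let $N$ be the number of local minimizers of $Q_{a/\sqrt d,\,0}$. Put $p=\frac12+\Phi(-a)$ and define $\chi>0$ by $pe^{-2\chi}=p-aM(-a)$. Then*

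$$\liminf_{d\to\infty}\frac1d\log\mathbb EN\ \ge\ p\,(\chi-2\sinh\chi+\sinh\chi\cosh\chi)\ >\ 0 .$$

*Proof.* See Appendix G. ∎

The exponent is small (about $10^{-4}$ at $a=0.6$), and the statement concerns only the expectation.

## 5 Conclusion

On spiked non-negative PCA, both methods of [15] are globally reliable in high dimension at every positive signal strength. They react very differently to a weak signal. The penalty that RALM needs blows up, while the exactness threshold of the $\ell_1$ penalty has a limit law that does not depend on $\beta>0$.

Three points are left open. Our guarantees assume that subproblems are solved to exact local minimizers, and we do not bound the cost of doing so. We do not know whether $\bar\rho$ can be lowered to the local stability threshold $2\rho_c$. Finally, we do not know whether $N$ is exponentially large with high probability.

## A Supporting lemmas

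In this appendix $\beta>0$ and $R=\beta+3$. For a small absolute constant $p_0>0$, the following hold w.o.p.

- **(E1)** $\|W\|\le3$, and so $\|Z\|\le R$.
- **(E2)** $\|(W_{S^cS}y)_+\|\ge\frac12$ for all $|S|\le p_0d$ and all unit $y\in\mathbb R^S$.
- **(E3)** For all $S$ with $p=|S|/d\ge p_0$, the spectral distribution of $W_{SS}$ is within any prescribed bounded-Lipschitz distance of the semicircle law $\mathrm{sc}_p$ on $[-2\sqrt p,2\sqrt p]$.

For (E2), the norm concentrates around $\sqrt{|S^c|/2d}$ for fixed $S$ and $y$. A union bound over $S$ and a $\frac1{30}$-net then succeeds if $p_0$ is small. For (E3), each $S$ fails with probability at most $e^{-cd^2}$ [10].

We also use the following fact. Let $W'$ be the compression of $W$ to a fixed hyperplane. Uniformly over deterministic symmetric $B$ of bounded norm,

$$\mathbb E\lambda_{\max}(W'+B)=\inf_{z>\lambda_{\max}(B)}\Big\{z+\tfrac1d\operatorname{tr}(zI-B)^{-1}\Big\}+o(1). \tag{5}$$

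This is the comparison with the free model in [3], evaluated by Lehner's formula [14]. See also [6].

The next definition is designed to capture the local minimizers of all our penalized functions. An *$\epsilon$-candidate* is a tuple $(v,\lambda,\mu,S,J)$ with $J\subseteq S$, $|J|\le\epsilon d$, $\lambda\ge0$ and $v$ a unit vector in $\mathbb R^S$, such that:

- on $S\setminus J$, we have $v\ge0$ and $\lambda=0$;
- on $J$, we have $v\le0$ and $\lambda$ is constant;
- $\|Zv+\lambda-\mu v\|\le\epsilon$;
- $Z_{SS}$ has at most two eigenvalues above $\mu+\epsilon$.

Let $\Lambda_{S,v}(\rho)$ be the largest eigenvalue of the compression of $Z-\rho D_{S^c}$ to $v^\perp$.

**Lemma A.1.** *Fix $\rho\ge0$ and $\zeta>0$. There is $\gamma>0$ with the following property. For each $\eta>0$ there is $\epsilon>0$ such that w.o.p. every $\epsilon$-candidate satisfies:*

*(a) the numbers $|\mu-\bar\mu|$, $|v_0^Tv-\bar m|$, $\big||S|/d-\bar p\big|$, $\|v_J\|$ and $\|\lambda_J\|$ are at most $\eta$;*

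*(b) at most $\gamma d/2$ indices $i\notin S$ have $\lambda_i\le\gamma/\sqrt d$;*

*(c) $|\Lambda_{S',v}(\rho)-\Lambda(\rho)|\le\zeta$ whenever $S'\supseteq S$ and $|S'\setminus S|\le\gamma d$.*

*Proof.* Here $o(1)$ denotes terms that vanish uniformly as $d\to\infty$ and then $\epsilon\to0$. Write $p=|S|/d$ and $m=v_0^Tv$.

Since $m\ge-\|(v_0)_J\|=-o(1)$, the equation on $S^c$ gives $\|(W_{S^cS}v)_+\|=o(1)$. So $p>p_0$ by (E2). Then (E3) and $Z\succeq W$ give $\mu\ge2\sqrt p-o(1)$. As $\lambda^Tv\le0$, we have $\mu\le R+\epsilon$, so $\lambda$ is bounded. Set

$$b=\tfrac12(\mu-\beta m^2),\qquad T=\mu-b\ge\sqrt{p_0}-o(1).$$

*Step 1: candidates avoid rare events.* Let $\mathcal G\subset\mathbb R^d$ have $N(0,I/d)$-measure at most $e^{-c_1d}$. For each $S$ and each unit $y\in\mathbb R^S$, let $\mathcal E_{S,y}$ be an event of probability at most $e^{-c_1d}$, determined by the compression of $W$ to $y^\perp$.

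We claim that if $\epsilon$ is small in terms of $c_1$, then w.o.p. each candidate admits a vector $g\notin\mathcal G$ and a unit $y\in\mathbb R^S$ such that $\mathcal E_{S,y}$ does not occur and

$$\|y-v\|+\|Tv-\lambda-\beta mv_0-g\|=o(1). \tag{6}$$

Round $\mu$, $m$ and $\ell=\|\lambda_J\|$ to a grid of mesh $\epsilon$. The number of grid points does not depend on $d$, so we may treat these three numbers as fixed. Put $H=\mu I-W_{SS}$ and $h=\beta mv_0+\ell\,\mathbf 1_J/\sqrt{|J|}$, omitting the last term if $J=\emptyset$. A candidate has $\|Hv-h_S\|=O(\epsilon)$.

For $y\in\mathbb R^S$, let $\hat y=y/\|y\|$ and define $g,x\in\mathbb R^d$ by

$$g_S=Ty-h_S,\qquad g_{S^c}=W_{S^cS}\,\hat y,\qquad x=g+\beta mv_0 .$$

Let $\sigma=\epsilon^{1/2}$, $\tau=\epsilon^{1/4}$ and $\omega=\epsilon^{1/8}$. Say that $x$ *fits* $S$ if $\|(x_{S\setminus J})_-\|^2+\|(x_{S^c})_+\|^2\le\omega^2$. Call $y$ *admissible* if $x$ fits $S$ and each of $|\|y\|-1|$, $|v_0^Ty-m|$ and $\|(y_J)_+\|$ is at most $\omega$. Call $y$ *bad* if it is admissible and either $g\in\mathcal G$ or $\mathcal E_{S,\hat y}$ occurs.

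If $y$ is within $2\tau$ of a candidate, then $y$ is admissible and $(\hat y,g)$ satisfies (6). So if the claim fails for a candidate, every such $y$ is bad. Let $\varphi$ be the density of $N(0,\sigma^2I/d)$ on $\mathbb R^S$, and put

$$I_{S,J}=\int_{\mathbb R^S}\varphi(Hy-h_S)\,\mathbf 1\{y\text{ is bad}\}\,dy .$$

*Lower bound.* Suppose the claim fails at $v$. Substitute $y=v+(H^2+\tau^2I)^{-1/2}\xi$ with $\|\xi\|\le2\sigma$. Then $\|y-v\|\le2\tau$ and $\|Hy-h_S\|\le\|\xi\|+O(\epsilon)$. Hence

$$I_{S,J}\ge e^{-o(1)d}\det(H^2+\tau^2I)^{-1/2}.$$

For $\mu\ge2\sqrt p$, the logarithmic potential of the semicircle law satisfies

$$p\int\log(\mu-s)\,\mathrm{sc}_p(ds)=\min_{b'\le\mu/2}\big\{\tfrac12b'^2+p\log(\mu-b')\big\},$$

with the minimum at the smaller root of $b'(\mu-b')=p$. Now use $b\le\mu/2$, (E3) and continuity of the potential. This gives

$$I_{S,J}\ge\exp\big(-d[\tfrac12b^2+p\log T+o(1)]\big). \tag{7}$$

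*Upper bound.* For fixed $y$, the vector $W_{SS}y$, the vector $W_{S^cS}\hat y$ and the compression of $W$ to $y^\perp$ are independent. Averaging $\varphi(Hy-h_S)$ over $W_{SS}y$ gives the density of $N\big(0,[(\|y\|^2+\sigma^2)I+yy^T]/d\big)$ at the point $\mu y-h_S=g_S+by$.

Put $t=-\ell\,y^T\mathbf 1_J/\sqrt{|J|}$. For admissible $y$ we have $y^Tg_S=b+t+o(1)$. Up to a factor $e^{o(1)d}$, the density is therefore $(d/2\pi)^{|S|/2}e^{-dE}$, where

$$E=\tfrac12\|g_S+by\|^2-\tfrac14(2b+t)^2=\tfrac12\|g_S\|^2+\tfrac12b^2-\tfrac14t^2+o(1).$$

Because $\|(y_J)_+\|\le\omega$, we have $|t|\le\ell+o(1)\le\|g_J\|+o(1)$. Change variables by $dy=T^{-|S|}dg_S$. With $g\sim N(0,I/d)$, we get

$$e^{d(b^2/2+p\log T)}\,\mathbb EI_{S,J}\le e^{o(1)d}\,\mathbb E\Big[e^{d\|g_J\|^2/4}\,\mathbf 1\{x\text{ fits }S\}\,\big(\mathbf 1_{\mathcal G}(g)+e^{-c_1d}\big)\Big].$$

For fixed $J$, the number of sets $S\supseteq J$ that $x$ fits is at most $\nu=e^{d\omega}\prod_i(1+e^{-dx_i^2/\omega})$. Moreover,

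$$\mathbb E\nu^6\le e^{6d\omega}(1+63\sqrt\omega)^d,\qquad \mathbb Ee^{3d\|g_J\|^2/8}=2^{|J|}.$$

Sum over $S$ and apply Hölder's inequality with exponents $\frac32,6,6$. Then sum over the $e^{o(1)d}$ choices of $J$. The total is at most $e^{-(c_1/6-o(1))d}$. Markov's inequality and (7) prove the claim.

*Step 2: choice of the events.* Let $\mathcal G$ be the set of $g$ for which the empirical law of $\sqrt d\,g_i$, over $K$ or over $K^c$, is at 2-Wasserstein distance more than $\eta'$ from $N(0,1)$. Its measure is exponentially small by Gaussian concentration.

Let $\mathcal E_{S,y}$ be the event that $\Lambda_{S',y}(\rho)$ differs from its mean by more than $\zeta/2$ for some $S'$ as in (c). A single $S'$ contributes probability at most $2e^{-d\zeta^2/16}$. So this event is exponentially rare if $\gamma$ is small in terms of $\zeta$. From now on, $o(1)$ also includes terms that vanish with $\eta'$.

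Redefine $x=Tv-\lambda$ and put $\theta=\beta m/\sqrt\delta$. By (6), the empirical law of $\sqrt d\,x_i$ is $o(1)$-close to $N(\theta,1)$ on $K$ and to $N(0,1)$ on $K^c$. This gives (b), since a normal law of variance one puts mass at most $0.4\gamma$ on an interval of length $\gamma$.

It also gives $\|x_J\|=o(1)$. Both terms of $x_J=Tv_J-\lambda_J$ are nonpositive, so $\|v_J\|$ and $\|\lambda_J\|$ are $o(1)$. Next, $x_+=Tv_{S\setminus J}$ yields

$$T=T(\theta)+o(1),\qquad Tm=\sqrt\delta\,M(\theta)+o(1).$$

Thus $\theta T(\theta)=\beta M(\theta)+o(1)$ with $\theta$ bounded, so $\theta=\bar\theta+o(1)$. Hence $m=\bar m+o(1)$ and $\mu=2T-\beta m^2=\bar\mu+o(1)$. Finally, $\{x>0\}\subseteq S\setminus J\subseteq\{x\ge0\}$ gives $p=\bar p+o(1)$ and $\|(v_0)_S\|^2=\bar\kappa+o(1)$. This proves (a).

For (c), apply (5) on $y^\perp$ to $B=\beta\tilde v\tilde v^T-\rho D_{S'^c}$, where $\tilde v=v_0-(v_0^Ty)y$. All but two eigenvalues of $B$ are $0$ or $-\rho$, in proportions close to $|S'|/d$ and $1-|S'|/d$. Its largest eigenvalue is the positive root of

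$$\frac{\|(v_0)_{S'}\|^2-(v_0^Ty)^2}{z}+\frac{1-\|(v_0)_{S'}\|^2}{z+\rho}=\frac1\beta .$$

For small $\gamma$, the mean of $\Lambda_{S',y}(\rho)$ is therefore within $\zeta/4+o(1)$ of $\Lambda(\rho)$. Since $\Lambda_{S',y}(\rho)$ is Lipschitz in $y$, (c) follows. ∎

Fix $\rho_1$ and $c_0>0$ with $\Lambda(\rho_1)\le\bar\mu-5c_0$. Apply Lemma A.1 with $\rho=\rho_1$, $\zeta=c_0$ and $\eta=\min\{c_0,(1-\bar p)/2\}$, and fix the resulting $\gamma$ and $\epsilon\le c_0$. Then w.o.p. every $\epsilon$-candidate satisfies

$$\Lambda_{S',v}(\rho_1)\le\mu-3c_0\qquad\text{for all }S'\text{ as in (c)}. \tag{8}$$

We also need an identity. Let unit vectors $v',v''$ satisfy (2) for matrices $Z',Z''$, and let $w=v'-v''$. Subtracting the two equations gives

$$\tfrac12(\mu'+\mu'')\|w\|^2-w^TZ'w=w^T(\lambda'-\lambda'')+w^T(Z'-Z'')v''. \tag{9}$$

**Lemma A.2.** *There are $C,r_0>0$ such that w.o.p. the following hold.*

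*(i) The only KKT point of (1) of index zero is $v^*$.*

*(ii) Let a unit vector $v$ satisfy (2) with $|\mu|\le4R$. Let $S$ be a set with $v_S\ge0$ for which (3) holds. If $r=\|v_{S^c}\|+\|\lambda_S\|\le r_0$, then $\|v-v^*\|+\|\lambda-\lambda^*\|\le Cr$.*

*Proof.* Let $Z'$ be symmetric with $\|Z'-Z\|<\epsilon$. A KKT point for $Z'$ of index at most one is an $\epsilon$-candidate with $J=\emptyset$. By (b), we may take $S'=\{i:\lambda_i=0\}$ in (8). This gives

$$w^TZ'w\le(\mu-2c_0)\|w\|^2\qquad\text{for all }w\in\mathbb R^{S'}\cap v^\perp. \tag{10}$$

So the point has index zero and is a strict local minimizer. In particular, no KKT point has index one.

For almost every $Z'$, all KKT points are nondegenerate. The feasible set is compact and connected and satisfies LICQ. The Morse relations [13, Ch. 5] then say that the number of KKT points of index one is at least the number of local minimizers minus one. Hence there is exactly one local minimizer. Two strict local minimizers would survive a small perturbation, so this holds for every $Z'$ in the ball. This proves (i).

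The minimizer and its multipliers depend continuously on $Z'$, by uniqueness. For $Z''$ close enough to $Z'$, the difference $w=v'-v''$ is supported on $\{\lambda'=0\}$. It also satisfies $w^Tv'=\|w\|^2/2$ and $w^T(\lambda'-\lambda'')\le0$. So (9) and (10) give $\|w\|\le\|Z'-Z''\|/c_0$. This pointwise bound makes the minimizer Lipschitz on the ball. The same follows for $\lambda'=(v'^TZ'v')v'-Z'v'$.

For (ii), put $v'=v_S/\|v_S\|$ and $\lambda'=\lambda_{S^c}$. The residual $q=\mu v'-Zv'-\lambda'$ has norm $O(r)$. Let

$$Z'=Z+qv'^T+v'q^T-(q^Tv')\,v'v'^T .$$

Then $(v',\lambda',\mu)$ is a KKT point for $Z'$. Its index is zero by (3), because $Z'$ and $Z$ have the same quadratic form on $v'^\perp$. The Lipschitz bound concludes the proof. ∎

On the sphere, $\mathcal L_\rho(\cdot,0)=Q_{\rho,1}$. The next lemma therefore covers the quadratic penalty as well.

**Lemma A.3.** *There is $C$ such that w.o.p. the following holds for all $u\in[0,\frac12]\cup\{1\}$ and all positive $\rho\ge Cu$. Every local minimizer of $Q_{\rho,u}$ satisfies (2) with $-3R\le\mu\le R$, where $\lambda_i\in\rho\,\partial_x\mathcal P(-v_i,u)$.*

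*Proof.* Stationarity gives (2), and $\mu=v^TZv-\lambda^Tv_-\le R$. The lower bound is clear if $v_-=0$.

Suppose $v_+$ and $v_-$ are both nonzero. Consider the circle $\cos\alpha\,v_+/\|v_+\|-\sin\alpha\,v_-/\|v_-\|$. On its first quadrant, the penalty is a concave function of $\sin^2\alpha$, with slope $k=\lambda^Tv_-/(2\|v_-\|^2)$ at $v$. So $v$ locally minimizes $f+k\sin^2\alpha$. This function is a quadratic form on the circle, so $v$ minimizes it globally. Comparing with $\alpha=0$ gives $\lambda^Tv_-\le2R$, as required.

It remains to treat $v\le0$. Let $J=\{i:v_i<-u\}$. If $|J|\ge2$, then (3) gives $\mu\ge-R$.

If $J=\emptyset$, the penalty takes its largest value on the sphere, $\rho/2u$, at $v$. So $v$ locally minimizes $f$ and is a top eigenvector of $Z$. Then $-v$ is a candidate with $S=\{1,\dots,d\}$, contradicting Lemma A.1(a).

Finally, let $J=\{i\}$, so that $u\le\frac12$. Put $A=J^c$ and $v_i=-\cos\alpha$. If $v_A=0$, then $(Zv)_A=-\lambda_A\le0$. Otherwise $u>0$, and on the arc from $v$ toward $-e_i$ the cost is $f+\frac\rho{2u}\sin^2\alpha+\rho\cos\alpha$ plus a constant. The first- and second-order conditions give

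$$\tfrac\rho u\sin\alpha\,(\cos\alpha-u)\le R,\qquad \tfrac\rho u\cos2\alpha\ge-2R .$$

For $C\ge18R$, these imply $\cos\alpha\ge\frac23$ and $\sin\alpha\le6R/C$. Hence $\mu\ge-R-\rho-\frac\rho u\sin^2\alpha\ge-\rho/u$, and again $(Zv)_A=(\mu+\rho/u)v_A\le0$.

In both cases $\|(-W_{A,i})_+\|\le R\|v+e_i\|+\beta(v_0)_i$. For large $C$ and $d$, this contradicts (E2). ∎

## B Proof of Proposition 3.1

The tuple $(v^*,\lambda^*,\mu^*,S^*,\emptyset)$ is an $\epsilon$-candidate for every $\epsilon$. The Hessian is positive semidefinite exactly when $\Lambda_{S^*,v^*}(\rho)\le\mu^*$. Apply Lemma A.1 at $\rho_c+\eta$, and also at $\rho_c-\eta$ if that is nonnegative. Since $\Lambda$ is strictly decreasing, the first assertion follows.

As $\beta\to\infty$, we have $\bar m\to1$ and $\bar\mu\sim\beta$. Also $\Lambda(0)\le2+\beta(1-\bar m^2)=o(\beta)$. So $\rho_c=0$ for large $\beta$.

As $\beta\to0$, we have $\bar p\to\frac12$ and $\bar\theta\sim\beta/\sqrt\pi$. Hence $\bar T^2-\bar p\sim\delta\beta/(\sqrt2\pi)$, and

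$$\bar\mu-2\sqrt{\bar p}=\frac{(\bar T-\sqrt{\bar p})^2}{\bar T}\sim\frac{\sqrt2\,\delta^2\beta^2}{4\pi^2}.$$

Since $z_\rho\le\beta$, we have $\Lambda(\rho)=2\sqrt{\bar p}+(1-\bar p)/\rho+O(\rho^{-2})$ for large $\rho$, uniformly in small $\beta$. Solving $\Lambda(\rho)=\bar\mu$ gives the stated asymptotics. ∎

## C Proof of Proposition 3.2

We use induction on $k$, taking $\bar\rho$ large in terms of $R$, $r_0$ and the constant of Lemma A.2. Note that $\|\lambda^*\|\le R$. The induction hypothesis gives $\|\lambda^k\|\le2R$, and $\|v^k-v^*\|\le\frac12$ if $k\ge1$.

Write $v=v^{k+1}$, $\rho=\rho_k$ and $\lambda=(\lambda^k-\rho v)_+$. Let $S=\{i:\rho v_i>\lambda^k_i\}$. Then (2) and (3) hold, $v_S>0$ and $\lambda_S=0$. Also $\mu\le R+\|\lambda^k\|^2/(4\rho)\le2R$.

We claim that $\mu\ge-4R$. For $k=0$ this follows from Lemma A.3. For $k\ge1$, suppose $\mu<-4R$. Then $\mu v_S=(Zv)_S$ gives $\|v_S\|\le\frac14$. Hence $\|v_+\|\le\frac14+2R/\rho\le\frac12$, and

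$$\mathcal L_\rho(v,\lambda^k)\ge-\tfrac R2+\tfrac{3\rho}8>\tfrac R2+\tfrac1{2\rho}\big(2R+\tfrac\rho2\big)^2\ge\mathcal L_\rho(v^k,\lambda^k).$$

This contradicts the descent assumption, so the claim holds.

It follows that $\|\lambda\|\le5R$. Off $S$ we have $v=(\lambda^k-\lambda)/\rho$, so $r=\|v_{S^c}\|\le7R/\rho\le r_0$. Lemma A.2, with its constant called $C'$, gives

$$\|v-v^*\|+\|\lambda-\lambda^*\|\le\frac{C'}\rho\big(\|\lambda^k-\lambda^*\|+\|\lambda-\lambda^*\|\big).$$

Absorbing the last term proves the contraction with $C=\max\{2C',2R\}$. In particular $\|\lambda\|\le2R$, so clipping is inactive and $\lambda^{k+1}=\lambda$.

For the last assertion, apply the same step with $(v^k,\lambda^k)=(v^*,\lambda^*)$ and with $v$ any global minimizer of $\mathcal L_\rho(\cdot,\lambda^*)$. ∎

## D Proof of Proposition 3.3

For a nonempty set $S$, let $A=S^c$. Let $\mu_1>\mu_2>\cdots$ be the eigenvalues of $W_{SS}$, with unit eigenvectors $y_j$, and put $\xi_j=W_{AS}y_j$.

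Almost surely, $S$ supports a local minimizer exactly when $y_1>0$ and $\xi_1<0$ for one of the two choices of sign of $y_1$. In that case $\|\lambda\|_\infty=\|\xi_1\|_\infty$. The Schur complement formula shows that $\rho_{\rm AL}$ is the positive part of

$$\lambda_{\max}\Big(W_{AA}-\mu_1I+\sum_{j\ge2}\frac{\xi_j\xi_j^T}{\mu_1-\mu_j}\Big). \tag{11}$$

Conjugating $W$ by a diagonal sign matrix preserves its law. It also preserves $\Delta=\mu_1-\mu_2$, the quantity (11) and $\|\xi_1\|_\infty$. Exactly two of the $2^d$ sign matrices produce the sign pattern of a local minimizer.

Consider any property of these three quantities. The expected number of local minimizers having it is therefore at most twice its probability when $S$ is uniformly random and independent of $W$. So it suffices to treat such an $S$.

In that case $|S|/d\to\frac12$, and the $\xi_j$ are independent $N(0,I_A/d)$ vectors, independent of $W_{SS}$. This gives the estimate for $\|\xi_1\|_\infty$. By [18], the rescaled top eigenvalues converge jointly to those of the stochastic Airy operator, which are almost surely distinct. So $d^{2/3}\Delta$ converges in law to a positive random variable.

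The term $j=2$ shows that (11) is at least $(\frac12+o(1))/\Delta-O(1)$. For the upper bound, fix a small $\epsilon>0$. The terms with $j>\epsilon d$ sum to a matrix of norm $O_\epsilon(1)$, by the semicircle law. The usual bound on the norm of a Gaussian matrix gives

$$\Big\|\sum_{j\le\epsilon d}\xi_j\xi_j^T\Big\|\le\big(\sqrt{1/2}+\sqrt\epsilon\big)^2+o(1).$$

Since $\Delta\to0$ and $\epsilon$ is arbitrary, $2\Delta\rho_{\rm AL}\to1$ in probability. ∎

## E Proof of Proposition 4.1

We may assume that $\eta$ is small in terms of $c_0,\gamma,\rho_1$ and $R$.

*Every local minimizer is close to $v^*$.* Let $v$ be a local minimizer. Lemma A.3 gives $|\mu|\le3R$, so $\|\lambda\|\le4R$. Put $J=\{v_i<-u\}$ and $S=J\cup\{v_i>0\}$. Then (3) holds on $S$. Moreover, $\lambda=\rho$ on $J$ and $v=-(u/\rho)\lambda$ off $S$. Therefore

$$|J|\le16R^2d/C^2,\qquad\|v_{S^c}\|\le4R/C .$$

So $(v_S/\|v_S\|,\lambda,\mu,S,J)$ is an $\epsilon'$-candidate, with $\epsilon'\to0$ as $C\to\infty$. By Lemma A.1(a), $\|v_J\|$ is as small as we wish. Apply Lemma A.2 with the set $\{v_i>0\}$. For large $C$ it gives

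$$\|v-v^*\|+\|\lambda-\lambda^*\|\le\eta,\qquad |J|\le\gamma d/8 . \tag{12}$$

*Uniqueness.* Take two stationary points $v',v''$ of $Q_{\rho,u}$ that satisfy (12). Let $\tilde S$ be the union of $S^*$ and their two sets $S$.

An index in $\tilde S\setminus S^*$ is of one of three kinds. It lies in one of the two sets $J$, or it has $\lambda_i^*\le\gamma/\sqrt d$, or one of the two multipliers differs from $\lambda_i^*$ by more than $\gamma/\sqrt d$. By (12) and Lemma A.1(b),

$$|\tilde S\setminus S^*|\le\gamma d/4+\gamma d/2+2\eta^2d/\gamma^2\le\gamma d .$$

Let $w=v'-v''$. By convexity of $\mathcal P$, we have $w_i(\lambda_i'-\lambda_i'')\le0$ for every $i$. For $i\notin\tilde S$, this product is at most $-\rho_1w_i^2$. Indeed, it equals $-(\rho/u)w_i^2$ if $u>0$, and $w_i=0$ if $u=0$. Thus (9) gives

$$w^T(Z-\rho_1D_{\tilde S^c})w\ge\tfrac12(\mu'+\mu'')\|w\|^2\ge(\mu^*-O(\eta))\|w\|^2 .$$

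Since $w\perp v'+v''$, we also have $|w^Tv^*|\le\eta\|w\|$. This contradicts (8) at $v^*$ unless $w=0$.

*Exactness.* Let $u=0$. If $\rho\ge\|\lambda^*\|_\infty$, then $v^*$ is itself a stationary point satisfying (12), so it equals the minimizer. Conversely, a feasible minimizer of $Q_{\rho,0}$ solves (1). It then equals $v^*$, and its multiplier $\lambda^*$ has entries at most $\rho$. ∎

## F Proof of Proposition 4.2

We always have $\rho_{\rm ex}\ge\|\lambda^*\|_\infty$. By Proposition 4.1, equality holds w.o.p. unless $\|\lambda^*\|_\infty<C/\sqrt d$. It therefore suffices to prove the limit law for $\|\lambda^*\|_\infty$.

For a set $I$ of fixed size, let $v^I$ solve (1) with the added constraint $v_I=0$. It is independent of the rows of $W$ indexed by $I$. Given $v^I$, the numbers $\xi_i=-(Zv^I)_i$ for $i\in I$ are independent Gaussians, with variance $1/d$ and means $-\beta(v_0)_i\,v_0^Tv^I$.

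If $\lambda^*_I>0$, then $v^I=v^*$ and $\xi=\lambda_I^*$. Conversely, if $\xi>0$, then $v^I$ is a KKT point of (1) of index zero. By Lemma A.2(i), it equals $v^*$ outside an event of probability $e^{-cd}$. Hence, for $I\subseteq K^c$,

$$\mathbb P\big(\sqrt d\,\lambda_i^*>t_d\text{ for all }i\in I\big)=\Phi(-t_d)^{|I|}+O(e^{-cd}).$$

By the method of factorial moments, the number of $i\in K^c$ with $\sqrt d\,\lambda_i^*>t_d$ converges in law to a Poisson variable of mean $\alpha$.

For $i\in K$, use that $v_0^Tv^*\ge\bar m/2$ w.o.p. The same argument bounds $\mathbb P(\sqrt d\,\lambda_i^*>t_d)$ by $\Phi(-t_d-\bar\theta/2)+e^{-cd}=o(1/d)$. These indices therefore do not contribute. ∎

## G Proof of Proposition 4.4

By Appendix D, each nonempty set supports a local minimizer of (1) with probability $2^{1-d}$. This gives the mean $2-2^{1-d}$.

A stationary point of $\mathcal L_\rho(\cdot,0)$ whose negative entries form the set $J$ is an eigenvector of $W-\rho D_J$. Almost surely it has no zero entry, and it is then a local minimizer exactly when it is a top eigenvector. By sign flipping, each of the $2^d$ sets $J$ occurs with probability $2^{1-d}$. This gives the mean $2$.

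Now let $\rho=a/\sqrt d$, and put

$$T=\sqrt p\,e^{-\chi},\qquad \bar t=\frac{p-T^2}{T}=2\sqrt p\,\sinh\chi .$$

For $J\subseteq S$, let $h=\rho\mathbf 1_J$. Let $\mathcal O_{S,J}$ be the set of unit vectors of $\mathbb R^S$ that are negative on $J$ and positive on $S\setminus J$. Write $t=-h^Tv$.

A point $v\in\mathcal O_{S,J}$ is a strict local minimizer of $Q_{\rho,0}$ if it meets two conditions. First, it is a nondegenerate local minimizer of $f-h^Tv$ on the sphere of $\mathbb R^S$. Second, $-(Wv)_i\in(0,\rho)$ for all $i\notin S$. Given $W_{SS}$, the second condition has probability $q^{d-|S|}$, where $q=\Phi(a)-\frac12$.

By the Kac–Rice formula [1, Ch. 11], the expected number of such points is

$$q^{d-|S|}\int_{\mathcal O_{S,J}}\int_{\mathbb R}\pi_v(\mu v-h)\;\mathbb E\big[\det(\mu I-W')\,\mathbf 1\{\mu I\succ W'\}\big]\,d\mu\,dv .$$

Here $\pi_v$ is the density of $W_{SS}v$, and $W'$ is the compression of $W_{SS}$ to $v^\perp$.

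When $h=0$, the local minimizers on the whole sphere are the two top eigenvectors. So in that case the integrand is twice the joint density of a uniform $v$ and an independent $\mu=\lambda_{\max}(W_{SS})$, as in [2]. For general $h$,

$$\pi_v(\mu v-h)=\pi_v(\mu v)\exp\big(-d[\tfrac12\|h\|^2+\tfrac12\mu t-\tfrac14t^2]\big).$$

Restrict to $|S|/d=p+o(1)$ and $t=\bar t+o(1)$, with errors that vanish slowly enough. Restrict also to $\mu\le2\sqrt p+o(1)$, which has probability tending to one. We obtain

$$\mathbb EN\ge\Sigma\cdot e^{-d[\sqrt p\,\bar t-\bar t^2/4+o(1)]},\qquad \Sigma=\sum_{S,J}q^{d-|S|}e^{-d\|h\|^2/2}\,\mathbb P\big(v\in\mathcal O_{S,J},\ t=\bar t+o(1)\big),$$

where $v$ is uniform on the sphere of $\mathbb R^S$.

To bound $\Sigma$, draw $x\sim N(0,I/d)$. Set $J=\{x_i<-\rho\}$ and $S=J\cup\{x_i>0\}$, and write $x_S+h=rv$ with $r>0$ and $v\in\mathcal O_{S,J}$. By the law of large numbers, $|S|/d\to p$, $r\to T$ and $rt\to aM(-a)=T\bar t$.

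We compute the probability of this typical event in polar coordinates. We have $\|x_S\|^2=r^2+2rt+\|h\|^2$. Also, the area of the sphere of $\mathbb R^S$ times $(d/2\pi)^{|S|/2}$ equals $(e/p)^{pd/2}e^{o(d)}$. This yields

$$\tfrac12\le\Sigma\cdot\exp\big(d[\tfrac p2-p\chi-\tfrac12T^2-T\bar t+o(1)]\big).$$

Combining the two bounds gives

$$\liminf\frac1d\log\mathbb EN\ge p\chi-\tfrac p2+\tfrac12T^2+T\bar t-\sqrt p\,\bar t+\tfrac14\bar t^2=p\,(\chi-2\sinh\chi+\sinh\chi\cosh\chi).$$

The last bracket vanishes at $\chi=0$, and its derivative is $2\cosh\chi\,(\cosh\chi-1)>0$ for $\chi>0$. So it is positive. ∎
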